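# Relaxed Wasserstein with Sobolev Potentials: The Optimal Sampling Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Relaxed Wasserstein* (RW) divergence of Guo, Hong, Lin and Yang is the optimal transport cost for the Bregman divergence of a strictly convex, differentiable potential $\phi$. If $\nabla\phi$ is Lipschitz and $d\ge5$, empirical measures on a compact subset of $\mathbb R^d$ converge in RW at the rate $n^{-2/d}$. We determine how far the choice of $\phi$ can improve this exponent. Among potentials in $W^{2,p}_{\rm loc}$, on any compact set with nonempty interior, the best worst-case rate is $n^{-\gamma+o(1)}$, where
$$\gamma=\frac{2}{\max\{4,\ \min\{\lfloor p\rfloor,d\}\}}.$$
In particular, every dimension admits a potential that lies in $W^{2,p}_{\rm loc}$ for all $p<4$ and has rate $O(n^{-1/2})$ for all compactly supported distributions. The exponent $1/2$ is impossible once $p\ge5$ and $d\ge5$. Our constants depend on the dimension.

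For $1<p<\infty$ and Lipschitz generators with an output bias, we also show that $W^{2,p}_{\rm loc}$ is exactly the condition under which all RW losses have weak gradients in $L^p_{\rm loc}$. The formula is therefore a sharp trade-off between sample complexity and the integrability of the training gradient.

## 1 Introduction

**RW divergence.** Wasserstein GANs [1] train a generator by minimizing a transport cost. Guo, Hong, Lin and Yang [13] proposed taking the ground cost to be the Bregman divergence of a strictly convex, differentiable potential $\phi$. For potentials with Lipschitz gradient, they bound the resulting divergence by the squared Wasserstein distance, and deduce a moment estimate and a concentration inequality [13, Theorems 3.1–3.3]. They also study the gradient of the loss, and they leave open how $\phi$ should be chosen. The geometry of this divergence has since been developed in [15].

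**The curse of dimensionality.** For $d\ge5$, the moment estimate in [13] has order $n^{-2/d}$. It is inherited from the bound of Fournier and Guillin [12] for the quadratic cost, whose exponent is optimal by an argument going back to Dudley [8]. The same exponent governs quantization with smooth, nondegenerate Bregman costs [4]. Faster rates are known when the data have low intrinsic dimension [14, 21].

RW offers another possibility, which is to change the cost and assume nothing about the data. A piecewise affine potential gives a parametric rate, but it cannot distinguish points in the same piece, and its pointwise Hessian vanishes. The question is how much strict convexity and regularity a fast rate allows.

**Degenerate convex functions.** The closest construction we know is due to Liu and Malý [16]. For $p<k+1\le d$, they build a strictly convex $W^{2,p}$ function whose Hessian has rank at most $k$ almost everywhere. See also [10]. The threshold $p<k+1$ in our work is the same as theirs.

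A rank condition almost everywhere does not, however, give a $k$-dimensional sampling rate. The gradients in [16] are $\alpha$-Hölder with $\alpha$ close to one, and Theorem 3.2 below then forces a rate close to $n^{-2/d}$. We need to control the function at every point and every scale. Such control is akin to polytope approximability of convex bodies. That notion is related to volume entropy in [19], and volume entropy is studied under low regularity in [6].

**Our work.** We address three questions.

- Can any potential covered by the moment estimate of [13] improve the exponent $2/d$?
- What is the best exponent if the Hessian is only required to lie in $L^p$?
- Do the potentials attaining it still give a differentiable GAN loss?

The answer to the first question is no (Theorem 3.1). The answer to the second is a step function of $p$ (Theorem 3.9). For $d\ge5$ it reads as follows.

| Regularity $W^{2,p}_{\rm loc}$ | Lower bound for every potential | Upper bound for some potential |
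|---|---|---|
| $1\le p<4$ | $cn^{-1/2}$ | $Cn^{-1/2}$ |
| $k\le p<k+1$, with $k$ an integer, $4\le k<d$ | $cn^{-2/k}$ | $n^{-2/k+o(1)}$ |
| $p\ge d$ | $cn^{-2/d}$ | $Cn^{-2/d}$ |

The main work is the construction behind the upper bounds (Theorem 3.8). A variant of it also makes RW dominate a power of a Wasserstein distance.

The answer to the third question is yes, almost everywhere, for Lipschitz generators with an output bias (Theorem 4.1). Thus the rate $n^{-1/2}$ is compatible, in every dimension, with a gradient formula of finite variance. We also prove a generalization bound with a dimension-free exponent, uniformly over model distributions with bounded density (Theorem 4.2).

**Open question.** We do not know whether the factor $n^{o(1)}$ in the middle row can be removed.

**Organization of the paper.** Section 2 collects notation and standard facts. Section 3 proves the lower bounds and constructs the potentials. Section 4 treats gradients and generalization, and Section 5 concludes.

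## 2 Background

### 2.1 Notations

Throughout, $\mathcal X\subset\mathbb R^d$ is compact with nonempty interior, and $\mathcal P(\mathcal X)$ is the set of probability distributions on it. The empirical distribution of $n$ independent samples from $\mathbb P$ is $\mathbb P_n$. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for distance in the maximum norm, and $|A|$ for Lebesgue measure. *Periodic* means $\mathbb Z^d$-periodic.

Constants $c,C>0$ may depend on $d$, $\mathcal X$, the potential and the fixed parameters of its construction. They never depend on $n$ or on the indices $j,m$ used below.

### 2.2 RW Divergence

Let $\Phi$ be the set of strictly convex, differentiable functions $\mathbb R^d\to\mathbb R$. Differentiable convex functions are automatically $C^1$.

**Definition 2.1** ([13]). *For $\phi\in\Phi$, let $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. The RW divergence is*
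$$W_{D_\phi}(\mathbb P,\mathbb Q)=\inf_{\pi}\int D_\phi(x,y)\,d\pi(x,y),$$
*where $\pi$ ranges over the couplings of $\mathbb P$ and $\mathbb Q$.*

We study the worst-case sampling error
$$R_n(\phi)=\sup_{\mathbb P\in\mathcal P(\mathcal X)}\mathbb E\,W_{D_\phi}(\mathbb P_n,\mathbb P).$$
All our bounds on $R_n$ hold, with the same proofs, if the two arguments are exchanged. We often use
$$0\le D_\phi(x,y)\le D_\phi(x,y)+D_\phi(y,x)=\langle x-y,\nabla\phi(x)-\nabla\phi(y)\rangle.\tag{1}$$

### 2.3 Convex Functions

We use the following standard facts.

- **Alexandrov's theorem** [9]. A convex function in $W^{2,1}_{\rm loc}$ has a second-order Taylor expansion almost everywhere, given by its weak Hessian.
- **Monge–Ampère measures** [11]. For differentiable convex $f$, the formula $\mu_f(A)=|\nabla f(A)|$ defines a Borel measure. It has density $\det\nabla^2f$ if $f$ is smooth. It is weakly continuous under locally uniform convergence of $f$.
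- **Conjugation** [17, Section 26]. If $u\in\Phi$ is superlinear, then $\phi=u^*\in\Phi$ and $\nabla\phi=(\nabla u)^{-1}$. Moreover, $D_\phi(x,y)=D_u(\nabla\phi(y),\nabla\phi(x))$.
- **Pointwise Lipschitz bounds.** Suppose $F$ is continuous on an open set and $\|F(x')-F(x)\|\le H(x)\|x'-x\|$ there, with $H\in L^p_{\rm loc}$ and $p>1$. Then $F\in W^{1,p}_{\rm loc}$, since its difference quotients are locally bounded in $L^p$. By Stepanov's theorem, $F$ is also differentiable almost everywhere.

**Lemma 2.1.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable.*

1. *If $D_f(x+h,x)\le\Theta\|h\|^2$ for $\|h\|\le2r$, then $\|\nabla f(x+h)-\nabla f(x)\|\le4\Theta\|h\|$ for $\|h\|\le r$.*
2. *If $\nabla f$ is locally $\alpha$-Hölder, then $D_f(x,y)\ge c\|\nabla f(x)-\nabla f(y)\|^{1+1/\alpha}$ on each bounded set.*

*Proof.* For 1., take any $e$ with $\|e\|=\|h\|$. Convexity and nonnegativity of $D_f(\cdot,x)$ give
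$$\langle\nabla f(x+h)-\nabla f(x),e\rangle\le D_f(x+h+e,x)\le4\Theta\|h\|^2.$$

For 2., suppose $g=\nabla f(x)-\nabla f(y)\ne0$. Let $H$ be a Hölder constant on a sufficiently large ball, and put $r=(\|g\|/2H)^{1/\alpha}\le\|x-y\|$. Then
$$0\le D_f(x-rg/\|g\|,y)\le D_f(x,y)-r\|g\|+Hr^{1+\alpha}=D_f(x,y)-\tfrac12r\|g\|.\qquad\square$$

## 3 The Optimal Sampling Exponent

We begin with the lower bounds. They use the classical volume argument [8]. If $Y$ is uniform on a bounded set of positive measure in $\mathbb R^k$, then for any points $y_1,\dots,y_n$ and any fixed $q>0$,
$$\mathbb E\min_i\|Y-y_i\|^q\ge cn^{-q/k}.\tag{2}$$
Indeed, $n$ balls whose radius is a small multiple of $n^{-1/k}$ cover at most half of the set.

**Theorem 3.1.** (*Lower bound under Sobolev regularity*) *Every $\phi\in\Phi$ satisfies $R_n(\phi)\ge cn^{-1/2}$. If also $\phi\in W^{2,k}_{\rm loc}$ for an integer $1\le k\le d$, then some $\mathbb P\in\mathcal P(\mathcal X)$ satisfies*
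$$W_{D_\phi}(\mathbb P_n,\mathbb P)\ge cn^{-2/k}\qquad\text{almost surely, for every }n.$$

*Proof.* Let $\mathbb P$ be uniform on two points $x\ne y$. Every coupling moves mass at least $|\mathbb P_n(\{x\})-\frac12|$, at unit cost at least $\min\{D_\phi(x,y),D_\phi(y,x)\}>0$. This proves the first claim.

By Fubini's theorem, there is a $k$-dimensional affine plane meeting the interior of $\mathcal X$ on which the restriction $\psi$ of $\phi$ lies in $W^{2,k}_{\rm loc}$. On this plane $D_\psi=D_\phi$. Fix a closed $k$-dimensional cube $B\subset\mathcal X$ in the plane.

The Hessian determinants of the mollifications of $\psi$ converge in $L^1_{\rm loc}$ to $\det\nabla^2\psi$. Hence $\mu_\psi$ has this density. Since $\nabla\psi$ is continuous and injective, it is an open map, and so $\mu_\psi(B)>0$. Thus $\nabla^2\psi$ is positive definite on a subset of $B$ of positive measure.

At almost every point $y$ of that subset, there is $c_y>0$ with $D_\psi(x,y)\ge c_y\|x-y\|^2$ for all $x\in B$. This follows near $y$ from Alexandrov's theorem, and elsewhere from strict convexity and compactness. Consequently, for some $c>0$, the closed set
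$$\{y\in B:\ D_\psi(x,y)\ge c\|x-y\|^2\text{ for all }x\in B\}$$
has positive $k$-dimensional measure. Take $\mathbb P$ uniform on it and apply (2). $\square$

Taking $k=d$ shows that no potential with Lipschitz gradient improves the exponent $2/d$. The next theorem shows that fixed Hölder regularity, unlike Sobolev regularity, always forces an exponent of order $1/d$.

**Theorem 3.2.** (*Two further obstructions*) *Let $\phi\in\Phi$.*

1. *If $\nabla\phi$ is locally $\alpha$-Hölder, then $R_n(\phi)\ge cn^{-(1+\alpha)/(\alpha d)}$.*
2. *If $D_\phi(x,y)\ge c\|x-y\|^q$ on $\mathcal X$, then $R_n(\phi)\ge c'n^{-q/d}$.*

*Proof.* For 1., choose $\mathbb P$ whose image under $\nabla\phi$ is uniform on a cube in the open set $\nabla\phi(\operatorname{int}\mathcal X)$. Apply Lemma 2.1.2 and (2). For 2., take $\mathbb P$ uniform on a cube and apply (2). $\square$

The upper bounds will come from partitions into cells of small Bregman diameter.

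**Definition 3.1.** *A potential $\phi$ admits the exponent $t>0$ if every compact set has finite Borel partitions $\mathcal A_1,\mathcal A_2,\dots$, each refining the previous one, such that*
$$\#\mathcal A_j\le C2^{tj},\qquad D_\phi(x,y)\le C4^{-j}\quad\text{whenever $x,y$ lie in one cell of }\mathcal A_j.$$

The following lemma is the multiscale coupling of [7, 12, 21]. We include the proof to show that it needs neither symmetry nor a triangle inequality.

**Lemma 3.3.** (*From partitions to rates*) *If $\phi$ admits the exponent $t$, then $R_n(\phi)\le Cn^{-1/2}$ when $t<4$, and $R_n(\phi)\le Cn^{-2/t}$ when $t>4$.*

*Proof.* Put $\mathcal A_0=\{\mathcal X\}$ and fix $J$. Match as much mass as possible within the cells of $\mathcal A_J$. Match as much of the remainder as possible within the cells of $\mathcal A_{J-1}$, and continue down to $\mathcal A_0$.

By nestedness, the mass left after level $j$ is $\frac12\sum_{A\in\mathcal A_j}|\mathbb P_n(A)-\mathbb P(A)|$. By Cauchy–Schwarz, its expectation is at most $(\#\mathcal A_j/n)^{1/2}$. Therefore
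$$R_n(\phi)\le C4^{-J}+Cn^{-1/2}\sum_{j=1}^J2^{(t/2-2)j}.$$
Let $J\to\infty$ if $t<4$, and choose $2^{tJ}\asymp n$ if $t>4$. $\square$

We now construct the potentials. We build the conjugate $u=\phi^*$ as a rapidly convergent sum of convex functions. Each summand touches the paraboloid along a closed set and is almost piecewise affine elsewhere. The set for the next summand is, roughly, the $k$-dimensional skeleton of the pieces created so far. Off that skeleton, the partial sum is flat in $k+1$ directions, which yields the integrability threshold $k+1$. The skeleta have dimension close to $k$, which yields the sampling rate.

We need Whitney cubes [18]. Dyadic cubes are half-open and have side at most one. Let $E$ be nonempty, closed and periodic, and put $\delta(\xi)=\operatorname{dist}(\xi,E)\le\frac12$. A dyadic cube $Q$ of side $\rho$ is *far* from $E$ if $\operatorname{dist}(Q,E)\ge2\rho$. Subcubes of far cubes are far, and unit cubes are not far. The maximal far cubes are the *Whitney cubes* of $E$. They form a locally finite partition of $\mathbb R^d\setminus E$.

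For a Whitney cube $Q$ of side $\rho$, let $Q^*$ be the concentric open cube of side $3\rho$. Since the parent of $Q$ is not far,
$$\delta<6\rho\ \text{ on }\overline Q,\qquad \rho\le\delta\le7\rho\ \text{ on }Q^*.\tag{3}$$

For $\beta>0$, call a sequence of positive integers $n_1<n_2<\cdots$ *$\beta$-sparse* if every interval of length $\ell$ contains at most $\beta\ell+C$ of its terms. The sequence $n_i=Ni$ is $1/N$-sparse. The sequence $n_i=i^2$ is $\beta$-sparse for every $\beta>0$. Fix a $\beta$-sparse sequence. The construction depends only on the sequence, and $\beta$ enters only in the estimates.

The building block is the convex function of a power diagram [2], averaged over random weights. Smoothing a maximum by random perturbation is a standard device (see [3]). Here the perturbation takes values in a thin Cantor set.

**Lemma 3.4.** (*Building block*) *There is a finite set $V\subset\mathbb R^d\setminus\{0\}$, depending only on $d$, with the following property. For each nonempty closed periodic $E$, there are a differentiable convex function $f=f_E$ and compact, possibly empty, sets $T_v(Q)\subset\mathbb R$, indexed by $v\in V$ and the Whitney cubes $Q$ of $E$, such that:*

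1. *$0\le\frac12\|\xi\|^2-f(\xi)\le\frac18\delta(\xi)^2$ and $\|\nabla f(\xi)-\xi\|\le\frac12\delta(\xi)$.*
2. *$T_v(Q+e)=T_v(Q)+\langle v,e\rangle$ for $e\in\mathbb Z^d$, and $\operatorname{diam}T_v(Q)\le C$. For $0<r\le R$, the part of $T_v(Q)$ in any interval of length $R$ is covered by $C(R/r)^{2\beta}$ intervals of length $r$.*
3. *For $\xi,\xi'\in Q^*$, one can write*
$$\nabla f(\xi)-\nabla f(\xi')=\sum_{v\in V}\lambda_vv,\qquad\lambda_v\ge0,\quad\sum_v\lambda_v\le1,$$
*where $\lambda_v=0$ unless the closed interval between $\langle v,\xi\rangle$ and $\langle v,\xi'\rangle$ meets $T_v(Q)$.*
4. *If $n_i=Ni$, then $\|\nabla f(\xi)-\nabla f(\xi')\|\le C\|\xi-\xi'\|^{1/N}$ for $\|\xi-\xi'\|\le1$.*

*The constants do not depend on $E$.*

*Proof.* Let $\nu$ be the law of $1+\sum_ie_i2^{-n_i}$, where the $e_i\in\{0,1\}$ are independent fair bits. It has no atoms and is supported in $[1,2]$. Put $A=1+2\sqrt{d+8}$. A *site* is a pair $(z,j)$ with
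$$j\ge0,\qquad z\in2^{-j}\mathbb Z^d,\qquad\delta(z)\le A2^{-j}.$$
Give the sites independent weights $\omega_{z,j}$ with law $\nu$, and define
$$g_\omega(\xi)=\inf_{(z,j)}\big(\|\xi-z\|^2+4^{-j}\omega_{z,j}\big),\qquad f_\omega(\xi)=\tfrac12\big(\|\xi\|^2-g_\omega(\xi)\big),\qquad f=\mathbb Ef_\omega.$$
The function $f_\omega$ is a supremum of affine functions, one of slope $z$ for each site. Hence $f_\omega$ and $f$ are convex.

Suppose $\delta=\delta(\xi)>0$. Take the largest $j\ge0$ with $(A-1)2^{-j}\ge\delta$, so that $2^{-j}<2\delta/(A-1)$. A point of $2^{-j}\mathbb Z^d$ nearest to $\xi$ gives a site. Therefore
$$0\le g_\omega(\xi)\le(d/4+2)4^{-j}<\delta^2/4.$$
If $\delta=0$, every $j$ is available and $g_\omega(\xi)=0$. This proves the first bound in 1.

A site whose value at $\xi$ is below $\delta^2/4$ satisfies
$$\|\xi-z\|<\delta/2,\qquad2^{-j}<\delta/2,\qquad A2^{-j}\ge\delta(z)>\delta/2.\tag{4}$$
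For a Whitney cube $Q$ of side $\rho$, let $S(Q)$ consist of the sites with $\rho/(2A)<2^{-j}<4\rho$ and $\operatorname{dist}(z,Q^*)\le4\rho$. There are at most $C$ of them. By (3) and (4), the infimum is attained in $S(Q)$ everywhere on $Q^*$.

At a fixed $\xi\notin E$, the minimizing site is almost surely unique, because the weights are independent and atomless. Then $\nabla f_\omega(\xi)=z$. At $\xi\in E$, the bound on $g_\omega$ gives $\nabla f_\omega(\xi)=\xi$. The $f_\omega$ are locally Lipschitz, uniformly in $\omega$. By dominated convergence, $f$ has all partial derivatives, so it is differentiable, and $\nabla f=\mathbb E\nabla f_\omega$. Now (4) completes 1.

Fix an integer $j_0$ with $2^{j_0}\ge2A$, and set
$$V=\{v\in2^{-j_0}\mathbb Z^d:\ 0<\|v\|_\infty\le11\}.$$
If $(z,j),(z',j')\in S(Q)$ and $z\ne z'$, then $z-z'=\rho v$ for some $v\in V$. With weights $\omega,\omega'$, the two affine functions agree exactly where
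$$\langle v,\xi\rangle=\Big\langle v,\frac{z+z'}2\Big\rangle+\frac{4^{-j}\omega-4^{-j'}\omega'}{2\rho}.\tag{5}$$
Let $T_v(Q)$ be the set of all right-hand sides of (5), over all pairs in $S(Q)$ with $z-z'=\rho v$ and all $\omega,\omega'\in\operatorname{supp}\nu$.

For 3., an affine function that is maximal at $\xi$ and one that is maximal at $\xi'$ agree somewhere on the segment $[\xi,\xi']$. So we may take
$$\lambda_v=\rho\operatorname{Prob}\big(\nabla f_\omega(\xi)-\nabla f_\omega(\xi')=\rho v\big).$$

For 2., the translation rule and the diameter bound follow from (5). The set $T_v(Q)$ is a union of at most $C$ translated and dilated copies of sets of the form
$$\Big\{\sum_i(ae_i-a'e_i')2^{-n_i}:\ e_i,e_i'\in\{0,1\}\Big\},$$
with positive integers $a,a'\le C$. The covering claim is invariant under translation and dilation, so consider one such set. Split the sum into three parts:

- The terms with $2^{-n_i}\ge R$ add up to an integer multiple of a fixed number that is at least $R$. The other terms total $O(R)$. So only $O(1)$ values of this part are compatible with a given interval of length $R$.
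- The terms with $r\le2^{-n_i}<R$ give at most $4^{\beta\log_2(R/r)+C}$ values.
- The remaining terms total $O(r)$.

This proves 2.

For 4., put $r=\|\xi-\xi'\|$. If $\delta(\xi)\le6r$, then 1. bounds the difference of the gradients by $8r$. Otherwise $\xi$ lies in a Whitney cube $Q$ of side $\rho>r$, and $\xi'\in Q^*$.

An interval of length $2^{-Ni}$ is compatible with at most three choices of $(e_1,\dots,e_i)$. Hence $\nu(I)\le C|I|^{1/N}$ for every interval $I$. Given $\omega'$, the value (5) lies between $\langle v,\xi\rangle$ and $\langle v,\xi'\rangle$ only if $\omega$ lies in an interval of length $Cr/\rho$. Thus $\lambda_v\le C\rho(r/\rho)^{1/N}\le Cr^{1/N}$. $\square$

Fix an integer $1\le k<d$. We define periodic closed sets $E_1\subset E_2\subset\cdots$, starting from $E_1=\mathbb Z^d$.

Suppose $E_1,\dots,E_m$ are defined, and let $Q$ be a Whitney cube of $E_m$. For each $i\le m$, it is contained in a Whitney cube $Q_i$ of $E_i$, and $Q^*\subset Q_i^*$. Let $T_v(Q_i)$ be the sets given by Lemma 3.4 for $E_i$, and put $T^m_v(Q)=\bigcup_{i\le m}T_v(Q_i)$. Define
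$$\Sigma(Q)=\big\{\xi\in\overline Q:\ \langle v,\xi\rangle\in T^m_v(Q)\text{ for $d-k$ linearly independent }v\in V\big\},$$
$$E_{m+1}=E_m\ \cup\ 2^{-m}\mathbb Z^d\ \cup\ \bigcup_Q\Sigma(Q).$$
This set is periodic by Lemma 3.4.2. It is closed because the compact sets $\Sigma(Q)$ are locally finite off $E_m$.

Write $f_m=f_{E_m}$. Let $a_m$ be proportional to $2^{-m^2}$, with $\sum_{m\ge1}a_m=1$, and put $\tau_m=\sum_{i>m}a_i\le2a_{m+1}$. Our potential is
$$\phi=u^*,\qquad u=\sum_{m\ge1}a_mf_m.\tag{6}$$

**Lemma 3.5.** (*Regularity*) *The potential (6) belongs to $\Phi$, and to $W^{2,p}_{\rm loc}$ for every $p<k+1$. For each bounded Borel set $B$,*
$$\big|\{x\in B:\nabla\phi(x)\notin E_{m+1}\}\big|\le C_B\,\tau_m^{k+1}.\tag{7}$$

*Proof.* By Lemma 3.4.1, $u$ is differentiable and superlinear. Since $E_{m+1}\supset2^{-m}\mathbb Z^d$, the functions $f_m$ converge uniformly to $\frac12\|\cdot\|^2$. They cannot all be affine on one segment, so $u$ is strictly convex. Hence $\phi\in\Phi$.

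To prove (7), write
$$u=w+\tau_mh,\qquad w=\sum_{i\le m}a_if_i,\qquad h=\tau_m^{-1}\sum_{i>m}a_if_i.$$
Let $\xi\notin E_{m+1}$, and let $Q$ be the Whitney cube of $E_m$ containing it. The vectors $v$ with $\langle v,\xi\rangle\in T_v^m(Q)$ span a subspace $L$ of dimension at most $d-k-1$. For every other $v$, the form $\langle v,\cdot\rangle$ avoids $T_v^m(Q)$ on a small ball around $\xi$ in $Q^*$.

By Lemma 3.4.3, $\nabla w$ maps this ball into a translate of $L$. On a smaller ball, all sufficiently fine mollifications of $w$ therefore have Hessians of rank at most $d-k-1$.

If $M,M'$ are positive semidefinite, $\operatorname{rank}M\le d-k-1$ and $0<\tau\le1$, then
$$\det(M+\tau M')\le\tau^{k+1}\det(M+M').$$
For invertible $M'$, this follows by diagonalizing $M'^{-1/2}MM'^{-1/2}$. The general case follows by continuity. Apply this inequality to the mollifications of $w$ and $h$, and pass to the limit. We obtain
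$$\mu_u\le\tau_m^{k+1}\mu_{w+h}\qquad\text{on }\mathbb R^d\setminus E_{m+1}.$$

Let $U$ be a ball containing $\nabla\phi(B)$. The left side of (7) is at most $\mu_u(U\setminus E_{m+1})$. By Lemma 3.4.1, $\nabla(w+h)$ is bounded on $U$ uniformly in $m$, so $\mu_{w+h}(U)\le C_B$. This proves (7).

We deduce the Sobolev bound by touching $\phi$ with paraboloids, as in [5, Chapter 1]. If $\xi\in E_m$, Lemma 3.4.1 gives, for every $\xi'$,
$$D_u(\xi',\xi)\ge a_mD_{f_m}(\xi',\xi)\ge\tfrac38a_m\|\xi'-\xi\|^2.$$
Taking conjugates shows that $D_\phi(x',x)\le a_m^{-1}\|x'-x\|^2$ for all $x'$, where $x=\nabla u(\xi)$.

Define $\Theta(x)=a_m^{-1}$ for the first $m$ with $\nabla\phi(x)\in E_m$, and $\Theta(x)=\infty$ if there is none. By (7), $\Theta$ is finite almost everywhere, and for $p<k+1$,
$$\int_B\Theta^p\le a_2^{-p}|B|+C\sum_{m\ge1}a_{m+2}^{-p}\tau_m^{k+1}\le C+C\sum_{m\ge1}2^{p(m+2)^2-(k+1)(m+1)^2}<\infty.$$
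Lemma 2.1.1 gives $\|\nabla\phi(x')-\nabla\phi(x)\|\le4\Theta(x)\|x'-x\|$. Hence $\nabla\phi\in W^{1,p}_{\rm loc}$ for $1<p<k+1$, and so also for $p=1$. $\square$

Next we check that the dimensions of the sets $E_m$ do not accumulate. Let $N_m(j)$ be the number of dyadic cubes of side $2^{-j}$ in $[0,1)^d$ that meet $E_m$. Put $s=k+(2d+1)\beta$.

**Lemma 3.6.** (*Size of the skeleta*) *We have $N_m(j)\le B_m2^{sj}$ for all $j\ge0$, where $\log B_m\le Cm\log(m+1)$.*

*Proof.* We count modulo $\mathbb Z^d$. At most $CN_m(l)$ dyadic cubes of side $2^{-l}$ lie within distance $6\cdot2^{-l}$ of $E_m$. By (3), this bounds the number of Whitney cubes of side $2^{-l}$. It also shows that $E_m$ and all the $\Sigma(Q)$ with $Q$ of side less than $2^{-j}$ together meet at most $CN_m(j)$ cubes of side $2^{-j}$.

Now let $Q$ have side $2^{-l}$, with $l\le j$. Choose $d-k$ independent vectors in $V$ and complete them to a basis with $k$ coordinate vectors. There are only finitely many such bases. In the linear coordinates they define, the corresponding part of $\Sigma(Q)$ lies in a product of $d$ sets. Of these, $k$ are intervals of length $2^{-l}$. By Lemma 3.4.2, each of the others is covered by $Cm2^{2\beta(j-l)}$ intervals of length $2^{-j}$.

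Thus $\Sigma(Q)$ meets at most $Cm^d2^{(k+2d\beta)(j-l)}$ cubes of side $2^{-j}$, and
$$N_{m+1}(j)\le2^{dm}+Cm^d\sum_{l=0}^jN_m(l)\,2^{(s-\beta)(j-l)}.$$
Let $B_m=\sup_j2^{-sj}N_m(j)$. Summing the geometric series gives $B_{m+1}\le2^{dm}+Cm^dB_m$. Since $B_1=1$, the claim follows. $\square$

**Lemma 3.7.** (*Partitions*) *The potential (6) admits the exponent $k+\Lambda\beta$, where $\Lambda=2d+2+4\#V$ depends only on $d$.*

*Proof.* We partition each dyadic unit cube in the variable $\xi=\nabla\phi(x)$, and pull the cells back by $\nabla\phi$. A compact set involves only finitely many unit cubes. By (1), it suffices to bound $\langle\xi-\xi',\nabla u(\xi)-\nabla u(\xi')\rangle$ within each cell.

*The cells.* For $j\ge1$, put $m=\lceil\sqrt{2j}\rceil$, so that $\tau_m\le C4^{-j}$. Let $\mathcal Q_j$ consist of the Whitney cubes of $E_m$ of side at least $2^{-j}$, together with the cubes of side $2^{-j}$ that are not far from $E_m$. This is a partition.

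For $K\in\mathcal Q_j$, let $I(K)$ be the set of $i\le m$ such that $K$ is far from $E_i$. For $i\in I(K)$, let $Q_i\supset K$ be the corresponding Whitney cube of $E_i$. Put $T_v=\bigcup_{i\in I(K)}T_v(Q_i)$.

For each $v$, cut the real line at both endpoints of every dyadic interval of length $4^{-l}$, $1\le l\le j$, that meets $T_v$. Each resulting half-open interval either misses $T_v$ or has length at most $4^{-j}$. Two points of $K$ belong to the same cell if, for every $v$, their values of $\langle v,\cdot\rangle$ lie in the same interval.

*Nestedness.* As $j$ increases, $E_m$ grows, so $\mathcal Q_{j+1}$ refines $\mathcal Q_j$. Passing to a subcube can only enlarge $I(K)$, and it keeps the earlier cubes $Q_i$. Hence the sets of cut points grow, and the partitions are nested.

*Cardinality.* A unit cube contains at most $C\sum_{l\le j}N_m(l)\le CB_m2^{sj}$ members of $\mathcal Q_j$. By Lemma 3.4.2, each is divided into at most $(Cmj\,2^{4\beta j})^{\#V}$ cells. Lemma 3.6 gives $\log B_m=o(j)$. The total is therefore at most $C2^{(k+\Lambda\beta)j}$.

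*Diameter.* Let $\xi,\xi'$ lie in one cell of $K$, and put $\sigma_i=\langle\xi-\xi',\nabla f_i(\xi)-\nabla f_i(\xi')\rangle$. There are three cases.

- If $i\in I(K)$, apply Lemma 3.4.3. Whenever $\lambda_v\ne0$, the common interval of $\langle v,\xi\rangle$ and $\langle v,\xi'\rangle$ meets $T_v$, so it has length at most $4^{-j}$. Hence $\sigma_i\le4^{-j}$.
- If $i\le m$ and $i\notin I(K)$, then $K$ is not far from $E_m$, so it has side $2^{-j}$. All its points are within $3\cdot2^{-j}$ of $E_i$. Lemma 3.4.1 gives $\sigma_i\le C4^{-j}$.
- If $i>m$, Lemma 3.4.1 gives $\sigma_i\le C$.

Thus $\sum_ia_i\sigma_i\le C4^{-j}+C\tau_m\le C4^{-j}$. $\square$

**Theorem 3.8.** (*Potentials of effective dimension $k$*) *Let $1\le k<d$ be an integer.*

1. *There is $\phi_k\in\Phi$ that lies in $W^{2,p}_{\rm loc}$ for every $p<k+1$ and admits every exponent $t>k$.*
2. *For each $t>k$, there is $\phi\in\Phi$ with the same Sobolev regularity that admits the exponent $t$ and satisfies, for some finite $q$,*
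$$W_{D_\phi}(\mathbb P,\mathbb Q)\ge c\,W_q(\mathbb P,\mathbb Q)^q\qquad\text{for all }\mathbb P,\mathbb Q\in\mathcal P(\mathcal X).$$
*Here $W_q$ is the Euclidean Wasserstein distance of order $q$.*

*Proof.* For 1., take $n_i=i^2$. Apply Lemma 3.5, and Lemma 3.7 with arbitrarily small $\beta$.

For 2., take $n_i=Ni$ with $k+\Lambda/N\le t$, and apply the same lemmas. By Lemma 3.4.4, $\nabla u$ is locally $1/N$-Hölder. Lemma 2.1.2 then gives
$$D_\phi(x,y)=D_u(\nabla\phi(y),\nabla\phi(x))\ge c\|x-y\|^{N+1}\qquad\text{on }\mathcal X.$$
Integrate against a coupling and take $q=N+1$. $\square$

**Remark 1.** *Taking one tangent plane in each cell approximates $\phi_k$ within $\epsilon$ on $\mathcal X$ by a maximum of $\epsilon^{-k/2-o(1)}$ affine functions. In part 2, $q$ must grow with $d$, by Theorem 3.2.2.*

We can now state the main result.

**Theorem 3.9.** (*Optimal sampling exponent*) *Let $1\le p<\infty$, $k=\min\{\lfloor p\rfloor,d\}$ and $\gamma=2/\max\{4,k\}$.*

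1. *Every $\phi\in\Phi\cap W^{2,p}_{\rm loc}$ satisfies $R_n(\phi)\ge cn^{-\gamma}$ for all $n$.*
2. *Some $\phi\in\Phi\cap W^{2,p}_{\rm loc}$ satisfies $R_n(\phi)\le n^{-\gamma+o(1)}$. If $k\le3$, or if $k=d\ge5$, it satisfies $R_n(\phi)\le Cn^{-\gamma}$.*

*Proof.* Part 1 is Theorem 3.1. For 2., if $k<d$, then $p<k+1$ and we use $\phi_k$. If $k=d$, we use $\frac12\|x\|^2$, which admits every exponent $t\ge d$ by the ordinary dyadic partitions. Lemma 3.3 gives the rates. $\square$

## 4 Applications to GANs

### 4.1 Gradient Computation

The potentials of Theorem 3.8 are less regular than those used for the differentiability results in [13, Theorems 3.5 and 3.7]. We show that a bias in the last layer of the generator makes up for this.

Fix $1<p<\infty$ and a latent variable $Z$. Call a generator *admissible* if
$$g_\theta(z)=G_w(z)+b,\qquad\theta=(w,b),$$
where $w$ ranges over an open subset of a Euclidean space, $b\in\mathbb R^d$, and $G$ is bounded and measurable with
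$$\|G_w(z)-G_{w'}(z)\|\le L(z)\|w-w'\|,\qquad\mathbb EL(Z)^p<\infty.$$
Let $\mathbb P_\theta$ be the law of $g_\theta(Z)$. For a compactly supported data distribution $\mathbb P_r$, put $F(\theta)=W_{D_\phi}(\mathbb P_r,\mathbb P_\theta)$.

Every coupling of $\mathbb P_r$ and $\mathbb P_\theta$ lifts to a coupling of $X\sim\mathbb P_r$ and $Z$. So $F(\theta)$ is the minimum of $\mathbb ED_\phi(X,g_\theta(Z))$ over the latter couplings.

**Theorem 4.1.** (*Integrability of the gradient*) *Let $\phi\in\Phi$ and $1<p<\infty$. Then $F\in W^{1,p}_{\rm loc}$ for every admissible generator and every compactly supported $\mathbb P_r$ if and only if $\phi\in W^{2,p}_{\rm loc}$.*

*In that case, for almost every $\theta$, $F$ is differentiable at $\theta$, and every optimal coupling $(X,Z)$ satisfies*
$$\nabla F(\theta)=\mathbb E\big[(\partial_\theta g_\theta(Z))^{\top}\,\nabla^2\phi(Y)\,(Y-X)\big],\qquad Y=g_\theta(Z).$$
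*The random vector in this formula has a finite $p$-th moment.*

*Proof.* For necessity, take $G=0$ and $\mathbb P_r=\delta_x$, so that the loss is $D_\phi(x,b)$. Subtracting the losses for $x=0$ and for the $i$-th coordinate vector gives $\partial_i\phi(b)$ up to a constant.

Conversely, suppose $\phi\in W^{2,p}_{\rm loc}$. Restrict $\theta$ to a bounded open set, so that all data and generated points lie in a ball $B$. Let $M$ be the Hardy–Littlewood maximal function of $\Delta\phi$ restricted to a sufficiently large ball. Then $M\in L^p$ [18].

For $y\in B$ and $r\le4\operatorname{diam}B$, the mean of $D_\phi(\cdot,y)$ on the sphere $\partial B(y,r)$ equals
$$\int_0^r\frac{t}{d\,|B(y,t)|}\int_{B(y,t)}\Delta\phi\,dx\,dt\le r^2M(y).$$
The function $D_\phi(\cdot,y)$ is convex and nonnegative. Its supremum on $B(y,r/2)$ is therefore at most $2^d$ times its mean on $B(y,r)$. By Lemma 2.1.1,
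$$\|\nabla\phi(y')-\nabla\phi(y)\|\le CM(y)\|y'-y\|,\qquad y,y'\in B.$$
In particular, $\nabla\phi$ is differentiable almost everywhere.

Now use (1) and the identity
$$D_\phi(x,y')-D_\phi(x,y)=D_\phi(y,y')+\langle\nabla\phi(y')-\nabla\phi(y),y-x\rangle.$$
They show that $\nabla_yD_\phi(x,y)=\nabla^2\phi(y)(y-x)$ wherever $\nabla\phi$ is differentiable. They also give, for all $x\in B$,
$$|D_\phi(x,g_{\theta'}(z))-D_\phi(x,g_\theta(z))|\le H(\theta,z)\|\theta'-\theta\|,\tag{8}$$
where $H(\theta,z)=C(1+L(z))M(g_\theta(z))$. Integrating first in $b$ shows that $\int\mathbb EH(\theta,Z)^p\,d\theta<\infty$.

The loss $F$ is continuous by bounded convergence. By (8),
$$|F(\theta')-F(\theta)|\le\mathbb EH(\theta,Z)\,\|\theta'-\theta\|.$$
Hence $F\in W^{1,p}_{\rm loc}$, and $F$ is differentiable almost everywhere.

By Rademacher's and Fubini's theorems, almost every $\theta$ has three further properties: $\mathbb EH(\theta,Z)^p<\infty$, the generator is almost surely differentiable at $\theta$, and $\nabla\phi$ is almost surely differentiable at $g_\theta(Z)$.

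Fix such a $\theta$ and an optimal coupling. By (8) and dominated convergence, the function $\theta'\mapsto\mathbb ED_\phi(X,g_{\theta'}(Z))$ is differentiable at $\theta$, with the stated gradient. It lies above $F$ and equals $F$ at $\theta$, so the two gradients agree. Finally, the random vector in the formula has norm at most $H(\theta,Z)$. $\square$

### 4.2 Concentration and Generalization

Let $\Delta=\max_{\mathcal X\times\mathcal X}D_\phi$. Changing one observation changes $W_{D_\phi}(\mathbb P_n,\mathbb P)$ by at most $\Delta/n$. For $\phi=\phi_k$ with $k\le3$, Theorem 3.9 and the bounded differences inequality [20] give
$$\operatorname{Prob}\big(W_{D_\phi}(\mathbb P_n,\mathbb P)\ge Cn^{-1/2}+\epsilon\big)\le e^{-2n\epsilon^2/\Delta^2}.$$
The corresponding exponent in [13, Theorem 3.3] has order $n\epsilon^{d/2}$ when $d\ge5$.

RW has no triangle inequality, so a bound on $R_n$ does not by itself control the error in a training loss. The construction does control this error when the model has a bounded density. The proof uses the lower complexity adaptation argument of Hundrieser, Staudt and Munk [14]. Here the low-dimensional structure is supplied by $\nabla\phi_k$.

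**Theorem 4.2.** (*Uniform generalization*) *Let $1\le k<d$ and $\phi=\phi_k$. Let $\mathcal D$ be a nonempty family of distributions on $\mathcal X$ with uniformly bounded Lebesgue densities. Then*
$$\sup_{\mathbb P\in\mathcal P(\mathcal X)}\mathbb E\sup_{\mathbb Q\in\mathcal D}\big|W_{D_\phi}(\mathbb P_n,\mathbb Q)-W_{D_\phi}(\mathbb P,\mathbb Q)\big|\le n^{-1/\max\{2,k\}+o(1)}.$$

*Proof.* Let $\widetilde{\mathbb Q}$ be the image of $\mathbb Q$ under $\nabla\phi$. As in [13, Lemma 3.4],
$$W_{D_\phi}(\mathbb P,\mathbb Q)=\int\phi\,d\mathbb P+\int u\,d\widetilde{\mathbb Q}-\Gamma(\mathbb P,\widetilde{\mathbb Q}),$$
where $\Gamma$ is the maximum of $\int\langle x,\xi\rangle\,d\pi$ over couplings. The first term contributes $O(n^{-1/2})$ to the error, and the second cancels.

Take $m=\lceil\sqrt{\log_2n}\rceil$. Let $K$ be the intersection of $E_{m+1}$ with a fixed closed ball containing $0$ and $\nabla\phi(\mathcal X)$. By (7), $\widetilde{\mathbb Q}(K^c)\le C/n$ uniformly over $\mathcal D$. Moving this mass to $0\in K$ changes $\Gamma$ by $O(1/n)$. So we may assume that $\widetilde{\mathbb Q}$ is supported on $K$.

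Kantorovich duality gives
$$\Gamma(\mathbb P,\widetilde{\mathbb Q})=\inf_\psi\Big(\int\psi^*d\mathbb P+\int\psi\,d\widetilde{\mathbb Q}\Big),\qquad\psi^*(x)=\max_{\xi\in K}\big(\langle x,\xi\rangle-\psi(\xi)\big).$$
Here $\psi$ ranges over functions on $K$ with $\psi(0)=0$ and Lipschitz constant at most $\max_{\mathcal X}\|x\|$. The error in $\Gamma$ is therefore at most $\sup_\psi|\int\psi^*d(\mathbb P_n-\mathbb P)|$.

The map $\psi\mapsto\psi^*$ does not increase uniform distances. By Lemma 3.6, for $0<\epsilon\le1$, the class of functions $\psi^*$ has uniform $\epsilon$-entropy at most $CB_{m+1}\epsilon^{-s}\log(2/\epsilon)$. Dudley's entropy bound [20] shows that, for $0<\eta\le\frac12$, the expected supremum is at most
$$C\eta+C\sqrt{B_{m+1}/n}\int_\eta^1\epsilon^{-s/2}\sqrt{\log(2/\epsilon)}\,d\epsilon.$$
Choose $\eta=n^{-1/\max\{2,s\}}$. We have $B_{m+1}=n^{o(1)}$, and $s$ can be taken arbitrarily close to $k$. $\square$

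For $d\ge3$, the single potential $\phi_2$ thus has sampling error $O(n^{-1/2})$ and generalization error $n^{-1/2+o(1)}$ over models with bounded density. By Theorem 4.1 with $p=2$, it also has a gradient formula of finite variance at almost every parameter of an admissible generator. We do not claim that the exponent in Theorem 4.2 is optimal for $k\ge3$.

## 5 Conclusion

The sampling exponent of RW divergence is limited by the integrability of the Hessian of its potential. A Hessian in $L^p$ forces an effective dimension of at least $\min\{\lfloor p\rfloor,d\}$, and strictly convex, differentiable potentials attain this dimension at the level of exponents. This answers the question of choosing $\phi$, raised in [13], under the criterion of worst-case sampling exponent at a prescribed gradient integrability.

The improvement has a price. The constructed potentials do not have Lipschitz gradients, so domination by the squared Wasserstein distance is lost, as Theorem 3.1 shows it must be. Our constants also grow with the dimension, and we make no claim about the practical performance of these potentials.

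## References

[1] M. Arjovsky, S. Chintala, and L. Bottou. Wasserstein generative adversarial networks. In *ICML*, 2017.

[2] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16, 1987.

[3] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. In *NeurIPS*, 2020.

[4] G. Boutoille and G. Pagès. Zador theorem for optimal quantization with respect to Bregman divergences. *arXiv:2604.02354*, 2026.

[5] L. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.

[6] J. Cristina and L. Merlin. On the entropy of Hilbert geometries of low regularities. *arXiv:1612.02974*, 2016.

[7] S. Dereich, M. Scheutzow, and R. Schottstedt. Constructive quantization: approximation by empirical measures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 2013.

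[8] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40, 1969.

[9] L. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 2015.

[10] D. Faraco, C. Mora-Corral, and M. Oliva. Sobolev homeomorphisms with gradients of low rank via laminates. *Advances in Calculus of Variations*, 11, 2018.

[11] A. Figalli. *The Monge–Ampère Equation and Its Applications*. European Mathematical Society, 2017.

[12] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162, 2015.

[13] X. Guo, J. Hong, T. Lin, and N. Yang. Relaxed Wasserstein with applications to GANs. *arXiv:1705.07164*. Numbering follows the version dated May 19, 2017.

[14] S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 60, 2024.

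[15] A. S. Kainth, C. Rankin, and T.-K. L. Wong. Bregman-Wasserstein divergence: geometry and applications. *arXiv:2302.05833*.

[16] Z. Liu and J. Malý. A strictly convex Sobolev function with null Hessian minors. *Calculus of Variations and Partial Differential Equations*, 55, 2016.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[19] C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. *arXiv:1809.09471*, 2018.

[20] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[21] J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25, 2019.
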